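# Closed-Loop Optimal Rebalancing of Robotic Mobility-On-Demand Systems: a Square-Root Law for the Spare Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Pavone showed that a linear program yields the cheapest open-loop rebalancing policy that equalizes vehicle availabilities. In this paper we solve their problem over all closed-loop policies and determine how few passengers an optimal policy can lose. We fix a network whose stations are connected by the roads used in optimal solutions of the linear program, as is generically the case. Demand is scaled by $r\to\infty$, and the fleet exceeds the fluid requirement by $s$ vehicles, where $\sqrt r\ll s\ll r$. Open-loop policies then lose a fraction at least of order $1/s$ of the passengers. We construct a policy that keeps the availabilities exactly equal and the rebalancing effort exactly minimal. With exponential travel times, it loses a fraction at most $r^{-1/2}e^{-cs^2/r}$. If the linear program has a unique solution, the order of this exponent is the best possible at that effort. With deterministic travel times, it loses $r^{-1/2}\exp(-(1+o(1))s^2/(2\sigma^2r))$, where $\sigma$ is an explicit function of the network and the dual solution. No policy with the same effort achieves a better constant.

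## I. Introduction

The operator of a robotic mobility-on-demand (MOD) system pays for service in two ways: by sending empty vehicles to stations that are running short, and by owning spare vehicles. Zhang and Pavone [1] studied the first cost in a closed Jackson network with passenger loss. Their main theorem states that a minimum cost flow problem gives the cheapest open-loop policy that equalizes the availabilities of the stations. The same flow problem arises in the fluid model of [2]. The closed-loop policy proposed in [1] was evaluated by simulation only.

Open-loop policies are by now well understood. Their approximation guarantees were developed in [3], [4], [5]. Elmachtoub and Shi [6] recently found the tight guarantee for static pricing, and showed that the best static policy solves a convex program. Benjaafar et al. [7] obtained sharp bounds on the fleet needed for a given service level in the product-form model. With $N$ stations, a very small loss fraction $\varepsilon$ requires about $(N-1)/\varepsilon$ spare vehicles under open-loop control.

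Less is known about feedback. It does not improve on static routing at the fluid scale [8]. State-dependent policies with polynomially small optimality gaps are given in [10], [11]. The work closest to ours is that of Banerjee, Kanoria and Qian [9], who found the optimal exponential decay rate of lost demand for assignment control with instantaneous trips. In that model every vehicle is always free. Here trips take time, all but a vanishing fraction of the fleet is on the road, and an empty vehicle must be sent before it is known to be needed.

*Statement of contributions*: We consider a fixed network that satisfies a generic connectivity condition, with demand of order $r$ and $\sqrt r\ll s\ll r$ spare vehicles. Our contribution is threefold.

First, we construct a closed-loop policy that meets both requirements of [1] exactly. In the model of [1], it reduces the loss from at least order $1/s$ to at most $r^{-1/2}e^{-cs^2/r}$. The exponent has the optimal order, at minimal rebalancing effort, when the linear program has a unique solution.

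Second, for deterministic travel times, we find the optimal constant in the exponent and show that the same policy attains it. The smallest spare fleet is therefore asymptotic to $\sigma\sqrt{2r\log(1/(\varepsilon\sqrt r))}$, for targets with $\varepsilon\sqrt r\to0$ and $\log(1/\varepsilon)=o(r)$.

Third, we show that the connectivity condition cannot be dropped.

To the best of our knowledge, the optimal loss exponent in this regime was not previously known, even up to a constant factor.

Several ingredients come from earlier work. Lower bounds on rebalancing effort from flow conservation appear in [2], [4], [8]. Correcting a fluid control by the observed demand noise is used for pricing in [11]. Shifting local clocks by node potentials is the retiming of [13]. Our formula for $\sigma$ generalizes the nested square root of Eppen and Schrage [12] for a depot that supplies several retailers. What we add is the reduction of the closed network to such a hierarchy, the control of the effect of lost passengers, and the matching lower bounds.

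*Organization*: Section II collects the tools we use. Section III describes the model and formulates the closed-loop problem. Section IV presents the policy and the main theorem, and Section V applies the theorem to fleet sizing. Section VI concludes. The lemmas are proved in the supplemental material.

## II. Background Material

We rely on four standard facts.

*Strict complementarity* [14]. A solvable linear program has a primal and dual optimal pair in which each nonnegative variable is positive exactly when its dual constraint is tight.

*Circulations.* Let $f_{ij}\ge0$ be a circulation with strongly connected support, and set $(\Delta x)_k=\sum_i f_{ik}(x_k-x_i)$. The kernel of $\Delta$ consists of the constant vectors. Its range consists of the vectors with zero sum.

*Exponential bounds.* Let $M_l$ be compensated counting processes with no common jumps and intensities at most $\mu_l$. Let $h_l$ be deterministic functions with $|h_l|\le1$. The exponential supermartingale gives, also conditionally on the past,
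$$
\mathbb E\exp\Big(\theta\sum_l\int h_l\,dM_l\Big)\le\exp\Big((e^{|\theta|}-1-|\theta|)\sum_l\mu_l\int h_l^2\Big).\tag{1}
$$
We often combine such bounds with the inequality
$$
(x-y)^+\le\theta^{-1}e^{\theta(x-y)},\qquad\theta>0.\tag{2}
$$

*Moderate deviations* [15, Theorem 3.7.1]. Let $\xi$ be a sum of $r$ i.i.d. centered variables with variance $V>0$ and finite exponential moments. If $\sqrt r\ll x\ll r$, then
$$
\mathbb P(\xi\le-x)=\exp\big(-(1+o(1))x^2/(2rV)\big).\tag{3}
$$

## III. Model Description and Problem Formulation

### A. Model of autonomous MOD system

There are $N\ge2$ stations and $m$ vehicles, all parked at time $0$. Passengers from $i$ to $j\ne i$ arrive according to independent Poisson processes $\Pi_{ij}$ of rates $r\lambda_{ij}$, where $r$ is a positive integer. The graph $\{(i,j):\lambda_{ij}>0\}$ is strongly connected. A passenger takes a parked vehicle if there is one, and is lost otherwise.

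A trip from $i$ to $j$, empty or not, takes an independent time $\tau_{ij}$ with mean $T_{ij}>0$. In the *exponential model*, which is that of [1], $\tau_{ij}$ is exponentially distributed. In the *deterministic model*, $\tau_{ij}=T_{ij}$.

A *policy* is any nonanticipating, possibly randomized, rule for sending parked vehicles to other stations. It cannot refuse a passenger.

Let $X_k$ be the number of vehicles parked at $k$, and $I_{ij}$ the number on road $(i,j)$. Station $k$ *owns* the vehicles parked at it or heading to it. Let $P_{ij}(t)$ and $U_{ij}(t)$ count the passenger trips and the empty trips started by time $t$. Define
$$
a_k(t)=\int_0^t\mathbf 1\{X_k(u)>0\}\,du,\qquad d_k(t)=t-a_k(t),\qquad M_{ij}=P_{ij}-r\lambda_{ij}a_i .
$$
Each $M_{ij}$ is a martingale. All cumulative processes are set to zero at negative times.

The availability of station $k$ and the rebalancing effort are
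$$
A_k(t)=\frac{\mathbb E a_k(t)}t,\qquad \rho(t)=\frac1t\sum_{i,j}T_{ij}\,\mathbb EU_{ij}(t).
$$
Thus $A_k$ is the expected fraction of passengers served at $k$. In the long run, $\rho$ is the mean number of empty vehicles on the road.

### B. The rebalancing linear program

The linear program of [1] is
$$
R=\min_{\beta\ge0}\sum_{i,j}T_{ij}\beta_{ij}\quad\text{subject to}\quad\sum_j(\beta_{ij}-\beta_{ji})=\sum_j(\lambda_{ji}-\lambda_{ij})\ \ \forall i.\tag{4}
$$
Its dual maximizes $\sum\lambda_{ij}(\varphi_i-\varphi_j)$ subject to
$$
\tilde T_{ij}:=T_{ij}+\varphi_i-\varphi_j\ge0 .
$$
Fix a strictly complementary pair $(\beta,\varphi)$, shifted so that $\min_k\varphi_k=T_{\max}:=\max T_{ij}$. Call a road *tight* if $\tilde T_{ij}=0$, or equivalently $\beta_{ij}>0$. The tight roads are exactly those used by some optimal solution of (4).

The flow $f_{ij}=\lambda_{ij}+\beta_{ij}$ is a circulation. By duality,
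$$
L:=\sum_{i,j}f_{ij}T_{ij}=\sum_{i,j}\lambda_{ij}\tilde T_{ij}.
$$
The fluid requirement on the fleet is $rL$.

We call the network *connected* if the tight roads, with directions ignored, connect all stations. By (4), a component of the tight roads has zero net passenger inflow. The network is therefore connected whenever no nonempty proper set of stations has zero net passenger inflow. This holds for almost all demand rates.

### C. Problem formulation

The *loss* and the *excess effort* of a policy are
$$
\varepsilon=\limsup_{t\to\infty}\max_k\,(1-A_k(t)),\qquad\varepsilon'=\limsup_{t\to\infty}\,(\rho(t)/r-R)^+ .
$$
A *fault* is a lost passenger or an empty trip on a road that is not tight. Throughout, $c$ and $C$ are positive constants that depend only on the network and may change from line to line.

**Lemma III.1 (Accounting).** *For every policy and every fleet size:*

1. $\rho(t)=\sum\tilde T_{ij}\,\mathbb EU_{ij}(t)/t+r\sum\lambda_{ij}(\varphi_i-\varphi_j)A_i(t)+O(1/t)$.
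2. *The expected number of faults per unit time has upper limit at most $Cr(\varepsilon+\varepsilon')$.*
3. *The time average of $\mathbb E\sum_kX_k$ has upper limit at most $m-(1-\varepsilon)rL$.*

By part 1, a policy with asymptotically equal availabilities has $\rho(t)\ge rRA_1(t)-o(1)$. This leads to the following problem.

> **Closed-Loop Optimal Rebalancing Problem (CL-ORP):** Call a policy *ORP-optimal* if, as $t\to\infty$,
> $$A_i(t)-A_j(t)\to0\ \ \forall i,j,\qquad\rho(t)-rRA_1(t)\to0 .$$
> Find an ORP-optimal policy with the smallest loss $\varepsilon$.

Every ORP-optimal policy has $\varepsilon'=0$.

The open-loop policies of [1] generate Poisson requests for empty trips, and discard a request when its station is empty. The main theorem of [1] shows that the request rates $r\beta_{ij}$ give an ORP-optimal policy. The next lemma, a variant of bounds in [3], [7], limits what this whole class can do.

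**Lemma III.2 (Open-loop loss).** *Every open-loop policy satisfies*
$$
\varepsilon\,(m-rL+\varepsilon rL+N-1)\ge N-1 .
$$

We study the regime
$$
m=rL+s,\qquad r\to\infty,\qquad z:=s/\sqrt r\to\infty,\qquad s/r\to0,\tag{5}
$$
with $N$, $\lambda$ and $T$ fixed. In this regime, Lemma III.2 gives $\varepsilon\ge(1-o(1))(N-1)/s$ for every open-loop policy.

## IV. Optimal Rebalancing

### A. Clusters of stations

Assume that the network is connected. To motivate the construction, take deterministic travel times, fix a time $t_*$, and inspect each station $k$ at time $t_*+\varphi_k$. A trip from $i$ to $j$ that starts at time $t_*+v$ changes the total inspected inventory of a set $K$ of stations by
$$
h^{ij}_K(v)=\mathbf 1\{j\in K,\ v\le\varphi_j-T_{ij}\}-\mathbf 1\{i\in K,\ v\le\varphi_i\}.
$$
On a tight road, $\varphi_j-T_{ij}=\varphi_i$. Such a road can therefore transfer inspected inventory without waste until $v=\varphi_i$, and has no effect afterwards. As $v$ grows, the network splits into smaller and smaller groups of stations that can still share vehicles.

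Let $\ell_1<\dots<\ell_Q=\varphi_{\max}$ be the distinct values of $\varphi$, and let $\ell_0=0$. A *cluster of level $q$* is a connected component of the tight roads on the stations $\{k:\varphi_k\ge\ell_q\}$. Clusters of different levels are regarded as distinct. The *children* of a cluster are the clusters of the next level that it contains. The clusters form a tree whose root is the set of all stations.

A *sink* is a station with no outgoing tight road. Since $\varphi$ increases strictly along tight roads, the leaves of the tree are the singletons $\{k\}$, where $k$ is a sink and the level is that of $\varphi_k$.

For a cluster $K$ of level $q$, define
$$
V_K=\sum_{i,j}\lambda_{ij}\int_{\ell_{q-1}}^{\ell_q}h_K^{ij}(v)^2\,dv,\qquad
S_K=\sum_{K'\text{ child of }K}\sigma_{K'},\qquad
\sigma_K=\sqrt{V_K+S_K^2}.\tag{6}
$$
Let $\sigma=\sigma_{\rm root}$. A leaf has $V_K>0$ because passengers depart from every station. Hence every $\sigma_K$ is positive.

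Give the root the weight $1$, and give each child $K'$ of $K$ the weight $w_{K'}=w_K\sigma_{K'}/S_K$. Let $w_k$ be the weight of the leaf $\{k\}$ if $k$ is a sink, and let $w_k=0$ otherwise. Then $w_K=\sum_{k\in K}w_k$.

The policy will share each disturbance within its cluster in proportion to these weights. If $v\in(\ell_{q-1},\ell_q]$ and $k$ lies in the cluster $K$ of level $q$, set
$$
\hat h_k^{ij}(v)=\frac{w_k}{w_K}\,h_K^{ij}(v).
$$
For $v\notin(0,\varphi_k]$, set $\hat h_k^{ij}(v)=0$. Note that $|\hat h_k^{ij}|\le1$.

**Lemma IV.1 (Variances).** *For every station $k$,*
$$\sum_{i,j}\lambda_{ij}\int\hat h_k^{ij}(v)^2\,dv=w_k^2\sigma^2 .$$
*If the clusters in (6) are replaced by the whole sets $\{k:\varphi_k\ge\ell_q\}$, the recursion returns $\sqrt L$. In particular, $\sigma^2=L$ when there is exactly one sink.*

### B. Real-time rebalancing policy

Write $h_k$ for $h_{\{k\}}$. Fix $i$, $j$ and $v\in(\ell_{q-1},\ell_q]$. The vector $(\hat h_k^{ij}(v)-h_k^{ij}(v))_k$ sums to zero on each cluster of level $q$, and vanishes outside these clusters. For $v\le0$ it sums to zero on the root.

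Routing this vector along a fixed spanning tree of each cluster gives a signed flow $g^{ij}(v)$ on tight roads such that
$$
\sum_lg^{ij}_{lk}(v)-\sum_lg^{ij}_{kl}(v)=\hat h^{ij}_k(v)-h^{ij}_k(v)\quad\forall k,\qquad g^{ij}_{kl}(v)=0\ \text{ for }v>\varphi_k.\tag{7}
$$
Each $g_{kl}^{ij}$ is a left-continuous step function with finitely many steps, and is constant on $(-\infty,0]$. For a tight road $(k,l)$, define the correction
$$
Z_{kl}(t)=\sum_{i,j}\int_{[0,t]}g^{ij}_{kl}(u-t+\varphi_k)\,dM_{ij}(u).
$$
This is a fixed finite linear combination of values $M_{ij}(t-u)$ with $0\le u\le\varphi_{\max}$, so the operator can observe it.

> **Policy $\pi^*$.** A tight road $(k,l)$ has a *slot* when $a_k$ first reaches each of the values $(n+\chi_{kl})/(2r\beta_{kl})$, $n=0,1,\dots$. The offsets $\chi_{kl}\in(0,1)$ are chosen so that no two slots at one station coincide. At a slot at time $t$, send one empty vehicle from $k$ to $l$ if and only if
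> $$U_{kl}(t-)<r\beta_{kl}\,a_k(t)+Z_{kl}(t).$$
> No other empty trips are made.

A vehicle is almost surely available at each slot. Indeed, $a_k$ increases only while $X_k>0$, and no passenger arrives at a predictable time. The policy does not depend on $m$, and it is the same in both travel-time models. Without $Z$, it would reproduce the mean flows of the policy of [1].

Define the tracking error
$$e_{kl}=r\beta_{kl}a_k+Z_{kl}-U_{kl},$$
with $Z_{kl}=e_{kl}=0$ on roads that are not tight.

In the exponential model, let $M'_{ij}(t)$ be the number of trips completed on $(i,j)$ by time $t$, minus $\int_0^tI_{ij}/T_{ij}$. This is a martingale. In the deterministic model, set $M'_{ij}=0$.

Let $\Omega(J)$ be the largest oscillation of any $M_{ij}$ or $M'_{ij}$ on an interval $J$. For $m\le2rL$, all intensities are at most $Cr$. By (1) and Doob's $L^2$ maximal inequality,
$$
\mathbb E\big[e^{\theta\Omega(J)}\mid\text{history before }J\big]\le Ce^{C\theta^2r|J|},\qquad0\le\theta\le1.\tag{8}
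$$

We need two lemmas about $\pi^*$. The first controls the tracking error.

**Lemma IV.2 (Tracking).** *Under $\pi^*$, for every tight road $(k,l)$ and $0\le t_0\le t$,*
$$
|e_{kl}(t)|\le\big(|e_{kl}(t_0)|-r\beta_{kl}(a_k(t)-a_k(t_0))\big)^++\operatorname{osc}(Z_{kl};[t_0,t])+1.\tag{9}
$$
*Moreover, for each $\kappa>0$ there is $c_\kappa>0$ such that, for large $r$ and $rL\le m\le2rL$,*
$$
\sup_t\mathbb E\,(|e_{kl}(t)|-\kappa r)^+\le e^{-c_\kappa r}.\tag{10}
$$

The second lemma separates the noise from the effect of lost passengers. For a function $x$, write $F_{ik}x(t)$ for the average of $x(t-\tau)$ over the law of $\tau_{ik}$.

**Lemma IV.3 (Decomposition).** *Let $b_1,\dots,b_N$ sum to $s=m-rL$. There are constants $o_k$ such that, with $\tilde d_k=d_k+o_k$, policy $\pi^*$ satisfies*
$$
X_k(t)\ge b_k+Y_k(t)+\Xi_k(t)+r\sum_if_{ik}\big(\tilde d_k(t)-F_{ik}\tilde d_i(t)\big),\qquad t\ge0.\tag{11}
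$$
*Here $\Xi_k=\sum_le_{kl}-\sum_iF_{ik}e_{ik}$. In the deterministic model, $Y_k$ equals*
$$
Y^0_k(t)=\sum_{i,j}\int_{[0,t]}\hat h_k^{ij}(u-t+\varphi_k)\,dM_{ij}(u).
$$
*In the exponential model,*
$$
Y_k(t)=Y^0_k(t)+\sum_i\Big[F_{ik}(M_{ik}+Z_{ik})(t)-(M_{ik}+Z_{ik})(t-T_{ik})+M'_{ik}(t)-F_{ik}M'_{ik}(t)\Big].\tag{12}
$$

### C. Solution of the closed-loop problem

We can now state the main result.

**Theorem IV.4 (Solution to problem CL-ORP).** *Consider a connected network in regime (5). For all large $r$, policy $\pi^*$ is ORP-optimal in both models. Furthermore:*

1. *In the exponential model,*
$$\varepsilon(\pi^*)\le r^{-1/2}e^{-cz^2}.$$
*If (4) has a unique optimal solution, then every policy has $\varepsilon+\varepsilon'\ge r^{-1/2}e^{-Cz^2}$.*

2. *In the deterministic model,*
$$\varepsilon(\pi^*)=r^{-1/2}\exp\Big(-(1+o(1))\frac{z^2}{2\sigma^2}\Big),$$
*and every policy has $\varepsilon+\varepsilon'\ge r^{-1/2}\exp(-(1+o(1))z^2/(2\sigma^2))$.*

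3. *In the deterministic model, every policy, whatever its effort, has*
$$\varepsilon\ge r^{-1/2}\exp\big(-(1+o(1))z^2/(2L)\big).$$
*If there is exactly one sink, $\pi^*$ therefore has the best exponent among all policies.*

*The lower bounds are uniform over policies, and hold for every fleet of at most $rL+s$ vehicles.*

*Proof.* Steps 1–4 analyze $\pi^*$. Steps 5 and 6 prove the lower bounds.

**Step 1: $\pi^*$ is ORP-optimal.** We have $\mathbb EM_{ij}=\mathbb EZ_{ij}=0$. By (10), $\mathbb E|e_{ij}(t)|$ is bounded in $t$. Hence
$$
\mathbb EP_{ij}(t)=r\lambda_{ij}tA_i(t),\qquad\mathbb EU_{ij}(t)=r\beta_{ij}tA_i(t)+O(1).
$$
The numbers of trips started toward $k$ and from $k$ differ by at most $m$. Since $f$ is a circulation, this gives $\Delta A(t)=O(1/t)$. It follows that $A_i(t)-A_j(t)=O(1/t)$, and then that $\rho(t)=rRA_1(t)+O(1/t)$.

**Step 2: a maximum principle for the time spent empty.** Fix $\eta\in(0,1/(4N))$, and apply Lemma IV.3 with
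$$
b_k=(1-2N\eta)w_ks+2\eta s .
$$
Below, $c'$ and $C'$ may also depend on $\eta$. Let $D=\max_k\tilde d_k$. This function is continuous and nondecreasing, and $\varepsilon\le\limsup\mathbb ED(t)/t$.

Take $0<\delta\le\min T_{ij}$ and let $J_n=[n\delta,(n+1)\delta]$. We claim that
$$
D((n+1)\delta)-D(n\delta)\le\frac Cr\max_k\sup_{J_n}\,(b_k+Y_k+\Xi_k)^- .\tag{13}
$$
Suppose that the left side is positive. Let $t$ be the first time in $J_n$ at which $D$ equals $D((n+1)\delta)$, and choose $k$ with $\tilde d_k(t)=D(t)$. Then $\tilde d_k(u)<\tilde d_k(t)$ for $u<t$. So there are times $u\uparrow t$ at which $X_k(u)=0$.

In both models, $\mathbb P(\tau_{ik}\ge\delta)\ge1/e$. At these times we therefore have
$$
F_{ik}\tilde d_i(u)\le e^{-1}D(n\delta)+(1-e^{-1})D(t).
$$
Substituting in (11) and letting $u\uparrow t$ proves (13).

**Step 3: removing the tracking errors.** Let $\Lambda$ be one of the quantities $\operatorname{osc}(Z_{kl};J_{n-1}\cup J_n)$ or $\operatorname{osc}(Y_k^0;J_n)$. Then $\Lambda$ is at most $C$ times the largest of at most $C$ variables $\Omega(J)$ with $|J|\le2\delta$. Use (2) and (8), with $\theta$ a small multiple of $\eta s/(r\delta)$. Since $r/s\le\sqrt r$, we obtain
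$$
\mathbb E\Big(\Lambda-\frac{\eta s}{4N}\Big)^+\le C'\sqrt r\,e^{-c\eta^2z^2/\delta}\le C'\sqrt r\,e^{-z^2/\sigma^2}.\tag{14}
$$
The last inequality holds once $\delta$ is small enough in terms of $\eta$. We fix such a $\delta$.

Put $y=\eta s/(2N)$ and $\bar e_{kl,n}=\sup_{J_n}|e_{kl}|$. Let $\kappa\le\beta_{kl}\delta/2$ for all tight roads, and write $x_n=d_k(n\delta)-d_k((n-1)\delta)$. Then
$$
\big(\kappa r-r\beta_{kl}(\delta-x_n)\big)^+\le\kappa r\,\mathbf 1\{x_n>\delta/2\}\le2\kappa rx_n/\delta .
$$
Applying (9) with $t_0=(n-1)^+\delta$ gives, for large $r$,
$$
(\bar e_{kl,n}-y)^+\le\Big(\Lambda-\frac{\eta s}{4N}\Big)^++(|e_{kl}(t_0)|-\kappa r)^++\frac{2\kappa r}{\delta}x_n,\tag{15}
$$
where $\Lambda$ is the oscillation of $Z_{kl}$ defined above.

The sum defining $\Xi_k$ has at most $2N$ terms. By Jensen's inequality,
$$
\sup_{J_n}(|F_{ik}e_{ik}|-y)^+\le\sum_{p\ge0}\mathbb P\big(|\tau_{ik}-p\delta|\le\delta\big)\,(\bar e_{ik,n-p}-y)^+ .
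$$
These probabilities sum to at most $3$. Consequently,
$$
\sum_{n<n_1}\max_k\sup_{J_n}(|\Xi_k|-\eta s)^+\le C\sum_{k,l}\sum_{n<n_1}(\bar e_{kl,n}-y)^+ .\tag{16}
$$

Define
$$
\Theta=\sup_n\mathbb E\max_k\sup_{J_n}\,(b_k-\eta s+Y_k)^- .
$$
Sum (13) over $n<n_1$, and use (10) and (14)–(16). Since $\sum_{n<n_1}x_n\le D(n_1\delta)-o_k$, we get
$$
\mathbb ED(n_1\delta)\le\frac{Cn_1}{r}\Big(\Theta+C'\sqrt r\,e^{-z^2/\sigma^2}+e^{-c_\kappa r}\Big)+\frac{C\kappa}\delta\,\mathbb ED(n_1\delta)+O(1),
$$
where the last term does not depend on $n_1$. Choose $\kappa$ so that $C\kappa/\delta\le1/2$, and let $n_1\to\infty$. As $z^2=o(r)$, this yields
$$
\varepsilon(\pi^*)\le C'\big(\Theta/r+r^{-1/2}e^{-z^2/\sigma^2}\big).\tag{17}
$$

**Step 4: the upper bounds.** Consider first the deterministic model. If $k$ is not a sink, then $Y_k=0$. If $k$ is a sink, put $x=(1-2N\eta)w_ks$. Apply (1), (2) and Lemma IV.1 with $\theta=x/(rw_k^2\sigma^2)$, which tends to zero. This gives
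$$
\mathbb E\,(x+Y_k(n\delta))^-\le C'\sqrt r\exp\Big(-(1-o(1))(1-2N\eta)^2\frac{z^2}{2\sigma^2}\Big).
$$
Also,
$$
\sup_{J_n}(b_k-\eta s+Y_k)^-\le(x+Y_k(n\delta))^-+(\operatorname{osc}(Y_k;J_n)-\eta s)^+ .
$$
By (14), $\Theta$ obeys a bound of the same form. Insert this in (17). The constant $C'$ is absorbed because $z\to\infty$. Since $\pi^*$ does not depend on $\eta$, we may let $\eta\downarrow0$. This proves the upper bound in part 2.

In the exponential model, fix $\eta=1/(8N)$. By (12), $Y_k(t)$ is a finite linear combination of averages of increments of the $M_{ij}$ and $M'_{ij}$. Each increment is taken within $[t-\tau-C,\,t]$, where $\tau$ is zero or an exponential travel time. Therefore
$$
\sup_{J_n}|Y_k|\le C\sum_{p\ge0}e^{-cp}\,\Omega(J_{n-p}).
$$
Jensen's inequality and (8) give $\mathbb E\exp(\theta\sup_{J_n}|Y_k|)\le Ce^{C\theta^2r}$ for $0\le\theta\le c$. Now use $b_k-\eta s\ge\eta s$ and (2), with $\theta$ a small multiple of $s/r$. We obtain $\Theta\le C\sqrt re^{-cz^2}$, and (17) proves the upper bound in part 1.

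**Step 5: the lower bounds in the deterministic model.** Take any policy, any $m\le rL+s$, and any time $t_*\ge0$. For $0\le v\le\varphi_k$, define the forecast
$$
W_k(v)=X_k(t_*+v)+\#\{\text{vehicles on the road at }t_*+v\text{ that reach }k\text{ by }t_*+\varphi_k\}+r\sum_{i,j}\lambda_{ij}\int_v^{\varphi_k}h_k^{ij}.
$$
Write $W_K=\sum_{k\in K}W_k$. Since $\varphi_k\ge T_{\max}$ for all $k$, every vehicle is counted at $v=0$. Hence
$$
W_{\rm root}(0)=m-r\sum\lambda_{ij}\tilde T_{ij}\le s,\qquad W_k(\varphi_k)=X_k(t_*+\varphi_k)\ge0.\tag{18}
$$

Let $K$ be a cluster of level $q$, and let $v\in(\ell_{q-1},\ell_q]$. A trip from $i$ to $j$ that starts at $t_*+v$ changes $W_K$ by $h_K^{ij}(v)$. This change is zero on a tight road. Indeed, either $v>\varphi_i$ and both indicators vanish, or $i$ and $j$ lie in the same cluster of level $q$.

Let $B$ be the number of faults in $(t_*,t_*+\varphi_{\max}]$. It follows that
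$$
W_K(\ell_q)\le W_K(\ell_{q-1})+\xi_K+B,\tag{19}
$$
where
$$
\xi_K=\sum_{i,j}\int_{(\ell_{q-1},\ell_q]}h_K^{ij}(v)\,d\big(\Pi_{ij}(t_*+v)-r\lambda_{ij}v\big).
$$
The variable $\xi_K$ is independent of the history up to $t_*+\ell_{q-1}$. It is distributed as a sum of $r$ i.i.d. centered variables of variance $V_K$ with finite exponential moments.

Fix $\eta>0$. Put $x_{\rm root}=(1+\eta)s/\sigma$, and put $x_{K'}=x_KS_K/\sigma_K$ for each child $K'$ of $K$. Descend the tree from the root. At time $t_*+\ell_q$, move from the current cluster to a child $K'$ that minimizes $W_{K'}(\ell_q)-\sigma_{K'}x_{K'}$. Let $\mathcal A$ be the event that every visited cluster satisfies
$$
\xi_K\le-x_KV_K/\sigma_K .
$$
By (3), this inequality has conditional probability $\exp(-(1+o(1))x_K^2V_K/(2r\sigma_K^2))$. The formula is trivially valid when $V_K=0$. Moreover, (6) gives
$$
x_K^2V_K/\sigma_K^2+x_{K'}^2=x_K^2,
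$$
where the second term is absent at a leaf. Induction from the leaves therefore yields
$$
\mathbb P(\mathcal A)\ge\exp\Big(-(1+o(1))(1+\eta)^2\frac{z^2}{2\sigma^2}\Big).\tag{20}
$$

Let $y_q=\eta s/(2N)^{q-1}$. We claim that $B>y_Q/2$ on $\mathcal A$. Suppose not. We show by induction that the visited cluster of level $q$ satisfies
$$
W_K(\ell_{q-1})\le\sigma_Kx_K-y_q .
$$
For the root this follows from (18). If it holds for $K$, then (19) gives
$$
W_K(\ell_q)\le x_KS_K^2/\sigma_K-y_q/2=\sum_{K'\text{ child of }K}\sigma_{K'}x_{K'}-y_q/2 .\tag{21}
$$
The stations of $K$ that belong to no child have $W_k(\ell_q)\ge0$, by (18). There are at most $N$ children, so the chosen child satisfies the induction hypothesis. At a leaf, however, (21) says that $W_K(\ell_q)<0$. This contradicts (18) and proves the claim.

Thus $\mathbb EB\ge c's\,\mathbb P(\mathcal A)$ on every interval of length $\varphi_{\max}$. Sum over consecutive intervals and apply part 2 of Lemma III.1. Since $s/r\ge r^{-1/2}$ and $\eta$ is arbitrary, (20) proves the lower bound in part 2.

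For part 3, repeat the argument with the whole sets $K=\{k:\varphi_k\ge\ell_q\}$ in place of the clusters. Now $h_K^{ij}(v)\le0$ on every road, because $\varphi_j-T_{ij}\le\varphi_i$. So (19) holds with $B$ counting lost passengers only. By Lemma IV.1, $\sigma^2$ is replaced by $L$.

**Step 6: the lower bound in the exponential model.** A unique optimal solution of (4) is a vertex, so its support contains no undirected cycle. The tight roads then form a spanning tree. We can therefore choose $\nu_k>0$ with $\nu_j=(1+T_{ij})\nu_i$ on all tight roads. Define
$$
\omega_{ij}=\frac{\nu_j}{1+T_{ij}}-\nu_i,\qquad\zeta=\sum_k\nu_kX_k,\qquad\Psi=\zeta+\sum_{i,j}\frac{\nu_jI_{ij}}{1+T_{ij}}+r\sum_{i,j}\lambda_{ij}\omega_{ij}.
$$
The start of a trip changes $\Psi$ by $\omega_{ij}$, which is zero on tight roads. The end of a trip raises $\Psi$ by $\nu_jT_{ij}/(1+T_{ij})$, and occurs at rate $I_{ij}/T_{ij}$. Let $j_0$ be the largest of these upward jumps. Apart from empty dispatches, $\Psi$ has drift
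$$
\Psi-\zeta-r\sum_{i,j}\lambda_{ij}\omega_{ij}\mathbf 1\{X_i=0\}.
$$

We may assume that $\varepsilon\le s/r$, since otherwise the bound is trivial. Part 3 of Lemma III.1 then shows that $m\ge rL/2$. It also shows that the time average of $\mathbb E\zeta$ has upper limit at most $b/8$, where $b=C_1s$ for a suitable constant $C_1$.

For $\theta>0$, let $G(x)=e^{\theta(b-\bar x)}$, where $\bar x$ is $x$ clipped to $[-b,b]$. Let $\Phi$ be a function with $\Phi'=2-G$. Then $\Phi$ is convex, and $|\Phi'|\le G\le e^{2\theta b}$.

By convexity, every jump changes $\Phi(\Psi)$ by at least its first-order term. If $|\Psi|\le b-j_0$ and $\theta\le1$, the end of a trip adds at least a further $c\theta G(\Psi)$. Trips end at total rate at least $c(r-C\zeta)$.

For small $\theta$, the term $G\zeta$ in $-\Phi'\zeta=-2\zeta+G\zeta$ absorbs the resulting term $-C\theta G\zeta$. So for some constant $c_1>0$, the drift of $\Phi(\Psi)$, apart from empty dispatches, is at least
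$$
(2-G)\Psi+c_1\theta rG\,\mathbf 1\{|\Psi|\le b-j_0\}-2\zeta-Cre^{2\theta b}\sum_i\mathbf 1\{X_i=0\}.\tag{22}
$$

Take $\theta=2b/(c_1r)$. Then $\theta\to0$, and $\theta b$ is a constant multiple of $z^2$. For large $r$, the first two terms of (22) sum to at least $b/2$:

- If $|\Psi|\le b-j_0$, they sum to at least $G(2b-|\Psi|)\ge b$.
- If $\Psi>b-j_0$, then $G\le e^{\theta j_0}=1+o(1)$.
- If $\Psi<-b+j_0$, then $G\ge3$.

An empty dispatch lowers $\Phi(\Psi)$ by at most $Ce^{2\theta b}$, and only if it is a fault. Finally, $\Phi(\Psi)$ is bounded in time. Taking time averages and using part 2 of Lemma III.1, we find
$$
0\ge b/2-b/4-Ce^{2\theta b}r(\varepsilon+\varepsilon').
$$
Hence $\varepsilon+\varepsilon'\ge c(s/r)e^{-Cz^2}\ge r^{-1/2}e^{-Cz^2}$, after enlarging $C$. ∎

The theorem gives the dual of (4) an operational meaning. The primal solution sets the mean flows of empty vehicles. The dual solution tells how long each decision can be postponed, and hence which stations can share a reserve.

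Without connectivity, loss of this order is not attainable in general, even with feedback.

**Proposition IV.5 (Disconnected networks).** *If the network is not connected, then in both models every policy has $\varepsilon+\varepsilon'\ge c/m$.*

*Proof.* Let $K$ be a component of the tight roads, and let $O\in[0,m]$ be the number of vehicles that its stations own. By (4), passengers request trips into $K$ and out of $K$ at the same rate $r\mu$, and $\mu>0$.

Passenger trips therefore give $O^2$ a drift of at least $2r\mu-Cmr\sum_i\mathbf 1\{X_i=0\}$. An empty trip changes $O^2$ only if it is a fault, and then by at most $2m$. Since $O^2$ is bounded, Lemma III.1 gives $2r\mu\le Cmr(\varepsilon+\varepsilon')$. ∎

## V. Case Study: Sizing the Fleet

Inverting Theorem IV.4 gives a square-root rule for the spare fleet.

**Corollary V.1.** *Consider a connected network and loss targets $\varepsilon_r$ with $\varepsilon_r\sqrt r\to0$ and $\log(1/\varepsilon_r)=o(r)$. Let $m^*$ be the smallest fleet for which some ORP-optimal policy has loss at most $\varepsilon_r$. Put*
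$$
s_0=\sqrt{2r\log\frac1{\varepsilon_r\sqrt r}} .
$$

1. *In the deterministic model, $m^*=rL+(1+o(1))\sigma s_0$.*
2. *In the exponential model, $m^*\le rL+Cs_0$. If (4) has a unique optimal solution, then also $m^*\ge rL+cs_0$.*
3. *In both models, an open-loop policy needs at least $rL+(1-o(1))(N-1)/\varepsilon_r$ vehicles.*

*Proof.* Every fixed positive multiple of $s_0$ lies in regime (5). For part 1, apply Theorem IV.4 with $s=(1\pm\eta)\sigma s_0+O(1)$. For part 2, apply it with a large and a small multiple of $s_0$. Part 3 follows from Lemma III.2, because $\varepsilon_rr=o(1/\varepsilon_r)$. ∎

For example, take $\varepsilon_r=1/r$. An open-loop policy needs at least $(1-o(1))(N-1)r$ spare vehicles. Policy $\pi^*$ needs $O(\sqrt{r\log r})$. With deterministic travel times it needs $(1+o(1))\sigma\sqrt{r\log r}$.

The constant $\sigma$ reflects the geometry of the demand. Consider a hub and $n$ outer stations. Travel takes one time unit between the hub and an outer station, and two units between outer stations. Each outer station sends passengers to the hub at rate $\lambda$, and receives passengers from it at rate $\mu$. There is no other demand, and travel times are deterministic.

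In the morning, $\lambda>\mu>0$. Empty vehicles travel outward, and all $n$ outer stations are sinks. The root and the leaves have $V=n\lambda$ and $V=\lambda$ respectively, while $L=2n\lambda$. Hence
$$
\sigma^2=n\lambda+n^2\lambda=\frac{n+1}2\,L .
$$
In the evening the two rates are exchanged. The value of $L$ is unchanged, but the hub is now the only sink, so $\sigma^2=L$. The two periods have the same fluid requirement and the same rebalancing effort. Yet the morning requires a spare fleet that is asymptotically $\sqrt{(n+1)/2}$ times as large.

## VI. Conclusions

In this paper we extended the optimal rebalancing theorem of [1] to closed-loop policies. For a fixed connected network with $\sqrt r\ll s\ll r$, feedback preserves equal availabilities and minimal rebalancing effort, and makes the loss decay exponentially in $s^2/r$. For deterministic travel times we found the optimal constant in this exponent.

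Several questions remain open. First, for exponential travel times we determined only the order of the exponent, and only when the linear program has a unique solution. Second, with several sinks, we do not know the best exponent when extra rebalancing effort is allowed. For deterministic travel times it lies between $z^2/(2\sigma^2)$ and $z^2/(2L)$. Third, our results are asymptotic and assume known, constant demand rates. Bounds that are uniform in the number of stations would be of practical interest.

## Supplemental Material

*Proof of Lemma III.1.* Give each vehicle the potential of the station that owns it. The total potential is bounded, and it changes by $\varphi_j-\varphi_i$ when a trip from $i$ to $j$ starts. Hence
$$
\sum T_{ij}(P_{ij}+U_{ij})=\sum\tilde T_{ij}(P_{ij}+U_{ij})+O(1).\tag{23}
$$
Subtracting $\sum T_{ij}P_{ij}$ and taking expectations proves part 1.

In part 1, the second sum is at least $rR-Cr\max_i(1-A_i(t))$. Since $\tilde T_{ij}\ge c$ on roads that are not tight, empty trips on these roads have upper rate at most $Cr(\varepsilon+\varepsilon')$. Lost passengers have upper rate at most $Cr\varepsilon$. This proves part 2.

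At most $m$ trips are unfinished at time $t$, and each has expected remaining duration at most $T_{\max}$. So the expected total driving time equals the expectation of (23), up to $O(1)$. It is therefore at least $rLt\min_iA_i(t)-O(1)$. This proves part 3. ∎

*Proof of Lemma III.2.* Under an open-loop policy the stationary distribution has product form [1]. It depends on the travel times only through their means [16]. Given that $n$ vehicles are parked, the configuration $x$ has probability $\gamma^x/H_n$, where $\gamma^x=\prod_k\gamma_k^{x_k}$ for some $\gamma_k>0$ and $H_n=\sum_{|x|=n}\gamma^x$.

Let $k$ minimize $\gamma_k$. For $n\ge1$,
$$
nH_n=\sum_{|x|=n-1}\gamma^x\sum_j\gamma_j(x_j+1)\ge\gamma_k(n+N-1)H_{n-1}.
$$
Thus
$$
\mathbb P(X_k=0\mid n)=1-\frac{\gamma_kH_{n-1}}{H_n}\ge\frac{N-1}{n+N-1},
$$
and the same lower bound holds for $n=0$. Jensen's inequality and part 3 of Lemma III.1 complete the proof. ∎

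*Proof of Lemma IV.1.* If $k$ is not a sink, both sides vanish. If $k$ is a sink, the left side equals $w_k^2\sum_{K\ni k}V_K/w_K^2$. For every child $K'$ of $K$, we have $\sigma_{K'}/w_{K'}=S_K/w_K$. Therefore
$$
\frac{V_K}{w_K^2}=\frac{\sigma_K^2}{w_K^2}-\frac{\sigma_{K'}^2}{w_{K'}^2},
$$
where the last term is absent at a leaf. The sum telescopes to $\sigma^2$.

For $K=\{k:\varphi_k\ge\ell_q\}$ and $v\in(\ell_{q-1},\ell_q]$,
$$
h_K^{ij}(v)=-\mathbf 1\{\varphi_j-T_{ij}<v\le\varphi_i\}.
$$
The interval in this indicator lies in $(0,\varphi_{\max}]$ and has length $\tilde T_{ij}$. These sets form a chain, so the recursion returns $(\sum_KV_K)^{1/2}=(\sum\lambda_{ij}\tilde T_{ij})^{1/2}=\sqrt L$.

Finally, every cluster contains a sink. With only one sink, there is one cluster at each level, and the clusters are exactly these sets. ∎

*Proof of Lemma IV.2.* We drop the road index, and write $\delta a=a_k(t)-a_k(t_0)$ and $\Lambda=\operatorname{osc}(Z;[t_0,t])$. The number of slots in any time interval differs by at most one from $2r\beta$ times the increase of $a_k$.

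If every slot in $(t_0,t]$ is used, then $e(t)\le e(t_0)-r\beta\,\delta a+\Lambda+1$. Otherwise $e\le0$ at the last unused slot and all later slots are used, so $e(t)\le\Lambda+1$.

If no slot in $(t_0,t]$ is used, then $e(t)\ge e(t_0)+r\beta\,\delta a-\Lambda$. Otherwise $e>-1$ just after the last used slot, so $e(t)\ge-\Lambda-1$. Together these bounds give (9).

To prove (10), we first show that every clock $a_k$ makes progress. Put $H=N(T_{\max}+1)+\varphi_{\max}$. We claim that, for some $c_2>0$, all large $r$, and every $t\ge0$,
$$
\mathbb P\Big(\min_k\,\big(a_k(t+H)-a_k(t)\big)<c_2\ \Big|\ \text{history up to }t\Big)\le e^{-c_2r}.\tag{24}
$$

Say that $k$ is *$x$-supplied by time $t'$* if the number of vehicles it owns at $t$, plus the number of trips started toward it in $(t,t']$, is at least $xr$. Suppose that this holds for a fixed $x>0$, and let $t''=t'+T_{\max}+1\le t+H$. Either $xr/2$ departures from $k$ occur by $t'$, or $k$ owns $xr/2$ vehicles at $t'$.

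In the second case, each of these vehicles independently reaches $k$ by $t'+T_{\max}$ with probability at least $1-1/e$. Outside an event of probability exponentially small in $r$, at least $xr/4$ of them do so. If $a_k(t'')-a_k(t)<1$, then $k$ is empty at some time in $[t''-1,t'']$, so all these vehicles have departed.

In both cases, then, either $a_k$ gains $1$ or there are at least $xr/4$ departures from $k$ in $(t,t'']$. Under $\pi^*$, the number of these departures is at most
$$
Cr\big(a_k(t'')-a_k(t)\big)+N\,\Omega([t,t+H])+N .
$$
By (8), $\Omega([t,t+H])$ exceeds a given positive multiple of $r$ only with exponentially small probability. Outside such events, $a_k(t'')-a_k(t)\ge x'$ for some $x'>0$ that depends only on $x$ and the network. Every $j$ with $\lambda_{kj}>0$ is then $(\lambda_{kj}x'/2)$-supplied by time $t''$.

Some station is $(L/N)$-supplied by time $t$. By strong connectivity, $N$ rounds of this argument reach all stations. This proves (24).

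Now fix $t$, and consider the blocks $B_p=[t-(p+1)H,\,t-pH]$ for $p\ge0$. Call a block contained in $[0,\infty)$ *good* if all clocks gain at least $c_2$ during it. The oscillation of $Z$ on $B_p$ is at most $C(\Omega(B_p)+\Omega(B_{p+1}))$. Iterating (9) back to $e(0)=0$ gives
$$
|e(t)|\le\max_{0\le n\le t/H}\Big[C\sum_{p\le n+1}\Omega(B_p)+n+1-r\beta c_2\sum_{p<n}\mathbf 1\{B_p\text{ is good}\}\Big].
$$

Let $\theta>0$ be small and fixed. Apply the Cauchy–Schwarz inequality, and then condition block by block using (8) and (24). The exponential moment, with parameter $\theta$, of the $n$th bracket is at most
$$
\big(Ce^{C\theta^2r}\big)^{n+2}\,e^{-\theta r\beta c_2n}\,\big(1+e^{2\theta r\beta c_2-c_2r}\big)^{n/2}.
$$
For small $\theta$ and large $r$, these bounds decrease geometrically in $n$ with ratio at most $1/2$. Hence $\mathbb Ee^{\theta|e(t)|}\le Ce^{C\theta^2r}$, uniformly in $t$. Taking $\theta$ small in terms of $\kappa$ and applying (2) proves (10). ∎

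*Proof of Lemma IV.3.* Let $Q_{ik}(t)$ count the trips completed on road $(i,k)$. In both models,
$$
Q_{ik}=F_{ik}(P_{ik}+U_{ik})+M'_{ik}-F_{ik}M'_{ik}.
$$
This is immediate in the deterministic model. In the exponential model, $y=Q_{ik}-M'_{ik}$ solves
$$
y'=(P_{ik}+U_{ik}-M'_{ik}-y)/T_{ik},\qquad y(0)=0,
$$
whose solution is $F_{ik}(P_{ik}+U_{ik}-M'_{ik})$.

We also have
$$
P_{ij}+U_{ij}=rf_{ij}a_i+M_{ij}+Z_{ij}-e_{ij},\qquad F_{ik}a_i(t)\ge t-T_{ik}-F_{ik}d_i(t).
$$
Substitute these relations in $X_k=X_k(0)+\sum_iQ_{ik}-\sum_l(P_{kl}+U_{kl})$. Since $f$ is a circulation, the terms linear in $t$ cancel, and
$$
X_k\ge X_k(0)-r\sum_if_{ik}T_{ik}+Y_k+\Xi_k+r\sum_if_{ik}(d_k-F_{ik}d_i),
$$
where
$$
Y_k=\sum_i\big[F_{ik}(M_{ik}+Z_{ik})+M'_{ik}-F_{ik}M'_{ik}\big]-\sum_l(M_{kl}+Z_{kl}).
$$
The numbers $X_k(0)-r\sum_if_{ik}T_{ik}-b_k$ sum to $m-rL-s=0$. They therefore equal $r(\Delta o)_k$ for some vector $o$. This gives (11).

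It remains to identify $Y_k$ in the deterministic model, since (12) then follows by subtraction. Put $v=u-t+\varphi_k$, and collect the coefficient of $dM_{ij}(u)$ in $Y_k(t)$.

- The terms in $M$ contribute $h_k^{ij}(v)$.
- An outgoing correction $Z_{kl}(t)$ contributes $-g^{ij}_{kl}(v)$.
- An incoming correction $Z_{lk}(t-T_{lk})$ contributes $g^{ij}_{lk}(u-t+T_{lk}+\varphi_l)$. This equals $g_{lk}^{ij}(v)$ because the road is tight. The restriction $u\le t-T_{lk}$ is equivalent to $v\le\varphi_l$, and $g_{lk}^{ij}$ vanishes for larger $v$.

By (7), the total coefficient is $\hat h_k^{ij}(v)$. Hence $Y_k=Y_k^0$. ∎
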